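# AUTOMATIC CONTINUITY OF CROSS-POSITIVE AND INWARD CONVEX OPERATORS IN BANACH SPACE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We prove that an everywhere defined linear operator on a Banach space is continuous if it is cross-positive for a closed, generating, pointed cone. No interior point, normality or lattice structure is needed. This follows from a lower semicontinuity theorem for operators which point inward along a relatively open part of a closed convex set with full affine hull, and which are convex for the order determined by that part. The theorem contains Borwein's theorem on isotone convex relations from a Banach space to a locally convex space. We also find, in an infinite-dimensional Banach space, all closed convex sets whose inward linear maps are continuous. Among Fréchet spaces, the result on cross-positive operators holds only in the normable ones.

## 1. Preliminaries

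All spaces are real. Until §4, $X$ is a Banach space with closed unit ball $B$ and dual $X'$. Linear and affine maps are defined on the whole space and are never presumed continuous. Cones are convex and contain $0$. For a cone $K$ we write $x\le_K y$ if $y-x\in K$, and $K^+:=\{\varphi\in X' \mid \varphi\ge0 \text{ on } K\}$. The cone is *pointed* if $K\cap -K=\{0\}$. It is *normal* if, for some $\kappa$, $u\le_K v\le_K w$ implies $\|v\|\le\kappa\max(\|u\|,\|w\|)$. We call a convex set $C$ *generating* if $C-C$ spans $X$. For cones this is the usual notion.

Let $C$ be closed and convex and let $c\in C$. The *tangent cone* $T_C(c)$ is the closure of $\bigcup_{t>0}t(C-c)$. Its polar is the cone of *normals*
$$N_C(c):=\{\varphi\in X' \mid \varphi(c'-c)\le 0 \text{ for all } c'\in C\}.$$
By the Bishop–Phelps theorem [**4**], $C$ is the intersection of its supporting half-spaces. Hence
$$\operatorname{rec}(C):=\{v\mid C+v\subset C\}=\bigcap_{c\in C}T_C(c). \tag{1.1}$$
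This cone is pointed exactly when $C$ contains no line.

We use two facts about proper lower semicontinuous convex functions on $X$. Each has a subgradient at some point [**8**]. Also, $\partial(h_1+h_2)=\partial h_1+\partial h_2$ whenever $\operatorname{dom}(h_1)-\operatorname{dom}(h_2)$ is a neighborhood of zero [**3**].

Our terminology for relations follows [**6**]. A relation $H$ is *LSC at* $a$ if, for every open set $N$ meeting $H(a)$, the set $\{x\mid H(x)\cap N\neq\emptyset\}$ is a neighborhood of $a$. Equivalently, $H^{-1}$ is *open at* $a$. An operator $f\colon X\to X\cup\{\infty\}$ is *$K$-convex* if the relation $H_f(x):=f(x)+K$, taken to be empty off $\operatorname{dom}(f)$, has convex graph. The *core* of a convex set $E$ consists of the points $a$ for which $E-a$ is absorbing.

Given a closed cone $K$, put
$$\nu(v):=\inf\{\|b\|\mid v\le_K b\}=\sup\{\varphi(v)\mid\varphi\in K^+,\ \|\varphi\|\le1\}. \tag{1.2}$$
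This is the distance from $v$ to $-K$. It is sublinear and isotone, so $\nu\circ f$ is convex when $f$ is $K$-convex. Suppose that $a\in\operatorname{int}\operatorname{dom}(f)$ and
$$\nu(f(x')-f(x))\le L\|x'-x\|\quad\text{for all } x,x' \text{ near } a. \tag{1.3}$$
Then $H_f$ is LSC at $a$. If $K$ is normal then $f$ is also Lipschitz near $a$, because $\|v\|\le\kappa\max(\nu(v),\nu(-v))$.

The next two lemmas are standard. For the first compare [**5**]. The second is the series construction used in [**6**], written for convex sets.

LEMMA 1.1. *Let $f$ be $K$-convex, let $|\cdot|$ be any norm on $X$, and let $\Omega\subset\operatorname{dom}(f)$ be convex and $|\cdot|$-open. Suppose that $\nu\circ f$ is bounded above on some $|\cdot|$-ball in $\Omega$. Then for each $a$ in $\Omega$ there are $\rho,L>0$ such that*
$$\nu(f(x')-f(x))\le L|x'-x|\quad\text{if } |x-a|\le\rho,\ |x'-a|\le\rho .$$

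PROOF. The convex function $\nu\circ f$ is locally bounded on $\Omega$. So there are $m,\rho>0$ with $\nu(f(a+z)-f(a))\le m$ for $|z|\le2\rho$. Since $f(a)-f(a+z)\le_K f(a-z)-f(a)$, we have $\nu(f(x'')-f(x))\le 2m$ for any $x,x''$ within $2\rho$ of $a$. Given distinct $x,x'$ within $\rho$ of $a$, let $t:=|x'-x|$ and $x'':=x'+\rho(x'-x)/t$. Convexity gives
$$f(x')-f(x)\le_K \frac{t}{t+\rho}\,(f(x'')-f(x)),$$
and we may take $L:=2m/\rho$. □

LEMMA 1.2. *Let $C$ be closed and convex with $0\in C$, and let $D:=C\cap B$.*

(a) *The span of $C$ is the range of a bounded operator defined on a Banach space.*

(b) *If $C$ is generating, then $rB\subset D-D$ for some $r>0$. Moreover, whenever $\varepsilon>0$ and $\sum\|z_n\|\le\varepsilon r$, there is $u$ in $\varepsilon D$ with $u+z_n\in\varepsilon D$ for every $n$.*

PROOF. The set $D$ contains every sum $\sum t_nd_n$ with $d_n\in D$, $t_n\ge0$ and $\sum t_n\le1$. So the operator $(t_d)\mapsto\sum t_d\,d$ on $\ell^1(D)$ maps the unit ball into $D-D$, and its range is the span of $C$. This gives (a), and the open mapping theorem gives $r$ in (b). Now write $z_n=r^{-1}\|z_n\|(a_n-b_n)$ with $a_n,b_n$ in $D$, and let $u:=\sum r^{-1}\|z_n\|\,b_n$. □

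## 2. The main result

The Nachbin–Namioka theorem deduces continuity from preservation of order, and Borwein [**6**] extended it to convex relations. We show that in Banach space the infinitesimal form of order preservation, a maximum principle, is already enough for linear and convex operators. Such a hypothesis constrains an operator only at support points. When the cone has empty interior, as in $L^p[0,1]$ for $p<\infty$, these may form a meager subset of the cone.

DEFINITION 2.1. (a) A *patch* of a closed convex set $C$ is a nonempty relatively open subset $C_0$. Its *associated cone* is
$$K:=-\bigcap_{c\in C_0}T_C(c)=\{v\mid\varphi(v)\ge0\text{ for all }\varphi\in N_C(c),\ c\in C_0\}. \tag{2.1}$$

(b) Let $C_0\subset\operatorname{dom}(f)$. We call $f$ *inward* on $C_0$ if $f(c)\in T_C(c)$ for all $c$ in $C_0$. We call $f$ *almost inward* on $C_0$ if the function $c\mapsto\operatorname{dist}(f(c),T_C(c))$ is locally bounded on $C_0$.

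(c) Let $S$ be a closed cone. A map $F$ from a subset of $X$ to $X$ is *quasimonotone* (in the sense of Volkmann [**19**]) if, on its domain,
$$x\le_S x',\quad\varphi\in S^+,\quad\varphi(x)=\varphi(x')\quad\text{imply}\quad\varphi(F(x))\le\varphi(F(x')). \tag{2.2}$$
A quasimonotone linear map is called *cross-positive* [**18**].

Thus a linear map is cross-positive exactly when it is inward on $S$. There are two basic instances of (2.1). If $C_0=C$ then $K=-\operatorname{rec}(C)$, by (1.1). If $C=a-S$ and $a\in C_0$ then $K=S$.

THEOREM 2.2. *Let $C$ be a closed, convex, generating subset of a Banach space $X$. Let $C_0$ be a patch of $C$ with associated cone $K$. Suppose that $f\colon X\to X\cup\{\infty\}$ is $K$-convex and almost inward on $C_0$. Then $\operatorname{core}(\operatorname{dom}(f))$ is open, and an estimate* (1.3) *holds at each of its points. In particular, at each such point $H_f$ is LSC and $H_f^{-1}$ is open.*

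The proof rests on a support theorem for infinitely many translates of $C$. It produces a single line which meets every one of them in a support point, with control of the normals.

LEMMA 2.3. *Let $C$ be closed, convex and generating. Let $c_0\in C$, $\varphi_0\in N_C(c_0)$ and $y\in X$ satisfy $\varphi_0(y)=1$. Let $U$ be a neighborhood of $c_0$. Then there is $\delta>0$ with the following property. Whenever $\sum_{n\ge1}\|z_n\|\le\delta$, there are a point $x$, a bounded real sequence $(\tau_n)$, and functionals $\varphi_n$ such that*
$$c_n:=x+z_n+\tau_ny\in C\cap U,\qquad\varphi_n\in N_C(c_n),\qquad\varphi_n(y)=1 \tag{2.3}$$
*for all $n\ge 1$, and*
$$\sup_n\,2^{-n}\|\varphi_n\|<\infty. \tag{2.4}$$

PROOF. Translate so that $c_0=0$, and define
$$g(x):=\inf\{t\in\mathbf R\mid x-ty\in C\}.$$
Then $g$ is convex, $g\le0$ on $C$, and $g(x+ty)=g(x)+t$. Since $\varphi_0\le0$ on $C$, we also have $g\ge\varphi_0$. This lower bound and the closedness of $C$ show that the infimum is attained when finite, and that $g$ is lower semicontinuous.

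Suppose that $\varphi\in\partial g(x)$. Then $\varphi(y)=1$, and $c:=x-g(x)y$ lies in $C$. For $c'$ in $C$,
$$\varphi(c'-c)=\varphi(c'-x)+g(x)\le g(c')\le0 .$$
Therefore
$$\varphi\in\partial g(x)\quad\text{implies}\quad\varphi(y)=1\ \text{ and }\ \varphi\in N_C(x-g(x)y). \tag{2.5}$$

Take $D$ and $r$ from Lemma 1.2. Choose $0<\varepsilon\le\frac12$ with $2\varepsilon(1+\|\varphi_0\|\|y\|)B\subset U$, and put $\delta:=\varepsilon r$. Given $(z_n)$, take $u$ from Lemma 1.2(b) and let $g_n(e):=g(u+z_n+e)$ for $e$ in $X$. If $e\in\varepsilon D$ then $u+z_n+e\in2\varepsilon D\subset C$. Hence, with $M:=2\varepsilon\|\varphi_0\|$,
$$-M\le g_n\le0\quad\text{on }\varepsilon D. \tag{2.6}$$

Let $G:=\sum_{n\ge1}2^{-n}g_n$ on $\varepsilon D$, and $G:=\infty$ elsewhere. By (2.6) the series converges uniformly on $\varepsilon D$, so $G$ is proper, convex and lower semicontinuous. Choose $d\in\varepsilon D$ and $\psi\in\partial G(d)$.

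Fix $n$, and define $R_n$ in the same way as $G$ with the $n$th term omitted. Then $G=2^{-n}g_n+R_n$, and
$$\operatorname{dom}(g_n)-\operatorname{dom}(R_n)\supset\varepsilon(D-D)\supset\varepsilon rB.$$
The sum rule gives $\psi=2^{-n}\varphi_n+\chi_n$ with $\varphi_n\in\partial g_n(d)$ and $\chi_n\in\partial R_n(d)$. For $e$ in $\varepsilon D$, (2.6) shows that both $2^{-n}\varphi_n(e-d)$ and $\chi_n(e-d)$ are at most $M$. Their sum is $\psi(e-d)\ge-2\varepsilon\|\psi\|$. Consequently
$$-M-2\varepsilon\|\psi\|\le2^{-n}\varphi_n(e-d)\le M\quad\text{for }e\in\varepsilon D .$$
Taking differences, we obtain $2^{-n}\|\varphi_n\|\le(2M+2\varepsilon\|\psi\|)/(\varepsilon r)$, which is (2.4).

Finally let $x:=u+d$ and $\tau_n:=-g_n(d)\in[0,M]$. Then $\|c_n\|\le2\varepsilon+M\|y\|$, so $c_n\in U$. The rest of (2.3) follows from (2.5). □

PROOF OF THEOREM 2.2. Let $\Omega:=\operatorname{core}(\operatorname{dom}(f))$, which we may suppose nonempty. We write $\le$ for $\le_K$.

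*Step 1. The set $\Omega$ is the interior of $\operatorname{dom}(f)$.* Suppose that $a\in\Omega$ is not an interior point. Then there are $z_n$, with $\sum\|z_n\|$ as small as we please, such that $a+z_n/n\notin\operatorname{dom}(f)$. Lemma 1.2(b), applied after moving a point of $C_0$ to the origin, gives $w$ with $w+z_n\in C_0$ for all $n$. For $n\ge2$,
$$a+\frac{z_n}{n}=\frac1n(w+z_n)+\Big(1-\frac1n\Big)\Big(a+\frac{a-w}{n-1}\Big).$$
The right side lies in $\operatorname{dom}(f)$ for large $n$, a contradiction.

*Step 2. If $a\in\Omega$, $\xi_n\to0$, $y_n\to y$ and*
$$y_n\le f(a+\xi_n)-f(a), \tag{2.7}$$
*then $y\le0$.* Suppose otherwise. By (2.1) there are $c_0\in C_0$ and $\varphi_0\in N_C(c_0)$ with $\varphi_0(y)=1$. Choose a neighborhood $U$ of $c_0$ and a number $m$ such that $C\cap U\subset C_0$ and $\operatorname{dist}(f(c),T_C(c))\le m$ on $C\cap U$. Let $\delta$ be given by Lemma 2.3. After passing to a subsequence, we have $\|y_n-y\|\le4^{-n}$, and $z_n:=4^n\xi_n$ satisfies $\sum\|z_n\|\le\delta$.

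Take $x,\tau_n,c_n,\varphi_n$ from the lemma. Then $\varphi_n\in K^+$ and $\varphi_n(f(c_n))\le m\|\varphi_n\|$. Moreover
$$a+\xi_n=4^{-n}c_n+(1-4^{-n})b_n,\qquad b_n:=a+\frac{a-x-\tau_ny}{4^n-1}.$$
All the points $b_n$ lie in one plane through $a$, and $\|b_n-a\|=O(4^{-n})$. On this plane the real convex function $\nu(f(\cdot)-f(a))$ is Lipschitz near $a$ and vanishes at $a$. Hence $\nu(f(b_n)-f(a))=O(4^{-n})$. For large $n$, (2.7) and convexity give
$$y_n\le4^{-n}(f(c_n)-f(a))+(1-4^{-n})(f(b_n)-f(a)).$$
Applying $\varphi_n$, we find that
$$1=\varphi_n(y)\le\|\varphi_n\|\Big[4^{-n}\big(1+m+\|f(a)\|\big)+\nu(f(b_n)-f(a))\Big].$$
By (2.4) the right side is $O(2^{-n})$, which is impossible.

*Step 3. An auxiliary norm.* Fix $a_0$ in $\Omega$. The set
$$V:=\{z\in B\mid a_0\pm z\in\operatorname{dom}(f),\ \nu(f(a_0\pm z))\le\nu(f(a_0))+1\}$$
is convex, symmetric and absorbing. Its gauge $|\cdot|$ is a norm with $|\cdot|\ge\|\cdot\|$. So $\Omega$ is $|\cdot|$-open, and Lemma 1.1 applies.

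Let $a\in\Omega$, and take $\rho$ and $L$ from that lemma. Suppose that
$$|\xi_k|\le\rho,\qquad L|\xi_{k+1}-\xi_k|<2^{-k},\qquad\|\xi_k\|\to0, \tag{2.8}$$
and put $v_k:=f(a+\xi_k)-f(a)$. We claim that $\nu(v_k)\to0$.

Since $\nu(v_k-v_{k+1})<2^{-k}$, there are $e_k$ with $v_k-v_{k+1}\le e_k$ and $\|e_k\|\le2^{-k}$. Thus
$$v_j-\sum_{i=j}^{k-1}e_i\le v_k\quad\text{for }k>j.$$
Hold $j$ fixed. The left side converges in $X$ as $k\to\infty$, so Step 2 gives $v_j\le\sum_{i\ge j}e_i$. Hence $\nu(v_j)\le2^{1-j}$, as claimed.

*Step 4. Return to the original norm.* Let $\hat X$ be the completion of $(X,|\cdot|)$. The identity extends to a bounded surjection $Q\colon\hat X\to(X,\|\cdot\|)$.

Let $a\in\Omega$ and $\varphi\in K^+$. The convex function $\varphi\circ f$ is $|\cdot|$-Lipschitz near $a$, so it has a $|\cdot|$-continuous subgradient $\ell$ at $a$. Extend $\ell$ continuously to $\hat\ell$ on $\hat X$. Any $\eta\in\ker Q$ with $|\eta|<\rho$ is the limit of a sequence in $X$ satisfying (2.8). By Step 3,
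$$\hat\ell(\eta)=\lim\ell(\xi_k)\le\limsup\varphi(v_k)\le0 .$$
It follows that $\hat\ell$ vanishes on $\ker Q$. Thus $\hat\ell=\ell\circ Q$, and since $Q$ is open, $\ell$ is $\|\cdot\|$-continuous.

We have shown that $\varphi\circ f$ has a $\|\cdot\|$-continuous subgradient at every point of $\Omega$. It is therefore lower semicontinuous on $\Omega$, and by (1.2) so is $\nu\circ f$. By Baire's theorem $\nu\circ f$ is bounded above on some $\|\cdot\|$-ball in $\Omega$. Lemma 1.1, now for the original norm, gives (1.3). □

REMARK 2.4. Theorem 2.2 contains [**6**, Theorem 2.2(b)], and hence its dual (a), when the ordered space is Banach and the other space $Y$ is locally convex. Indeed, let $H\colon X\to Y$ be a convex relation with $H(x+S)\subset H(x)$, where $S$ is a closed generating cone. Let $a$ lie in the core of its domain, let $y_0\in H(a)$, and let $q$ be a continuous seminorm on $Y$. The function
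$$d(x):=\inf\{q(y-y_0)\mid y\in H(a+x)\}$$
is convex and vanishes on $-S$. So $f(x,t):=(0,d(x))$ is inward on the cone $-(S\times\mathbf R_+)$ in $X\times\mathbf R$. Now (1.3) gives $d(x)=O(\|x\|)$, and $H$ is LSC at $a$.

We first replace isotonicity by quasimonotonicity in the continuity theorem for convex operators [**6**, Corollary 2.4].

COROLLARY 2.5. *Let $S$ be a closed, generating, normal cone in a Banach space $X$, and let $\Omega\subset X$ be open and convex. Then every $S$-convex quasimonotone map $f\colon\Omega\to X$ is locally Lipschitz. It suffices that* (2.2) *hold for one fixed $x'=a$ in $\Omega$.*

PROOF. Let $C:=a-S$ and $C_0:=C\cap\Omega$, so that $K=S$. If $c\in C_0$ and $\varphi\in N_C(c)$, then $\varphi\in S^+$ and $\varphi(c)=\varphi(a)$. By (2.2), $f(c)-f(a)\in T_C(c)$. Thus $f$ is almost inward on $C_0$, and Theorem 2.2 applies. □

For affine maps normality can be dropped.

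COROLLARY 2.6. *Let $C$ be a closed, convex, generating subset of a Banach space $X$. Let $C_0$ be a patch such that the normals at points of $C_0$ separate the points of $X$. (This holds if $C_0=C$ and $C$ contains no line.) Then an affine map $A\colon X\to X$ is continuous if and only if it is almost inward on $C_0$.*

PROOF. Necessity is clear. Conversely, $A$ is $K$-convex, and each normal $\varphi$ at a point of $C_0$ lies in $K^+$. By (1.3), $\varphi\circ A$ is continuous. These functionals separate points, so $A$ has closed graph. The parenthetical assertion follows from (1.1). □

This determines exactly which convex sets force continuity.

COROLLARY 2.7. *Let $C$ be a nonempty closed convex subset of an infinite-dimensional Banach space $X$. The following are equivalent.*

(1) *Every affine map $X\to X$ which is inward on $C$ is continuous.*

(2) *Every linear map $X\to X$ which is inward on $C$ is continuous.*

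(3) *The set $C$ contains no line, and the span of $C-C$ has finite codimension.*

PROOF. Clearly (1) implies (2). Suppose that (3) fails. If $C$ contains a line with direction $y$, then $x\mapsto\lambda(x)y$ is inward for any discontinuous linear functional $\lambda$. Otherwise the span $Y$ of $C$ has infinite codimension, and some discontinuous $\lambda$ vanishes on $Y$. (If $Y$ is not closed, choose $\lambda$ nonzero on its closure. If $Y$ is closed, use $X/Y$.) Then $x\mapsto\lambda(x)y$ is inward for any $y\ne0$. In both cases (2) fails.

Assume (3), and let $A$ be affine and inward. Translate so that $0\in C$. By Lemma 1.2(a), the span $Y$ of $C$ is an operator range of finite codimension, and so is closed. Hence $A(C)\subset Y$, and therefore $A(Y)\subset Y$. By Corollary 2.6, $A$ is continuous on $Y$, and thus on $X$. □

For cones we obtain the infinitesimal form of the Nachbin–Namioka theorem. Note that condition (2) below involves no topology.

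COROLLARY 2.8. *Let $S$ be a closed, generating, pointed cone in a Banach space $X$, and let $A\colon X\to X$ be linear. The following are equivalent.*

(1) *$A$ is cross-positive.*

(2) *For each $s$ in $S$ there is $u$ in $S$ such that, for every $\varepsilon>0$, $As+\lambda s+\varepsilon u\in S$ for some real $\lambda$.*

(3) *$A$ is continuous and $e^{tA}S\subset S$ for all $t\ge0$.*

PROOF. The cone $T_S(s)$ is the closure of $S+\mathbf Rs$, so (2) implies (1). Given (1) and $s\in S$, choose $\lambda_n$ and $e_n$ with $As+\lambda_ns+e_n\in S$ and $\|e_n\|\le4^{-n}$. Lemma 1.2(b) provides $u$ in $S$ with $2^ne_n\le_S u$ for all $n$. This gives (2).

Under (1), $A$ is continuous by Corollary 2.6. A Lipschitz vector field which is inward on a closed convex set leaves that set invariant in forward time [**15**], so (3) holds. Differentiation at $t=0$ shows that (3) implies (1). □

COROLLARY 2.9. *Let a Banach space $X$ carry a bilinear product, not necessarily associative or continuous. Suppose that the cone $S$ of finite sums of squares is closed, generating and pointed. Then every linear map $A\colon X\to X$ with*
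$$A(a^2)\ge_S(Aa)a+a(Aa)\quad\text{for all }a$$
*is continuous. In particular, every derivation is continuous.*

PROOF. Let $s=\sum a_i^2$, and let $\varphi\in S^+$ vanish at $s$. Then $\varphi(a_i^2)=0$. Since $\varphi((a_i+tb)^2)\ge0$ for all real $t$, we have $\varphi(a_ib+ba_i)=0$ for all $b$. Hence $\varphi(As)\ge0$, and Corollary 2.8 applies. □

On the self-adjoint part of a $C^*$-algebra, with the Jordan product, this recovers the continuity theorems of Sakai [**17**] for derivations and of Kishimoto [**12**] for dissipations. Cross-positivity is tested on one pair $(s,\varphi)$ at a time, so the argument also gives the continuity of weak-local derivations, proved in [**10**]. With $C=B$, Corollary 2.6 gives the continuity of everywhere defined operators whose numerical range is bounded above, which goes back to Lumer and Phillips [**14**].

EXAMPLE 2.10. (a) Let $A$ be a linear map on a Banach lattice. Suppose that, for each $s\ge0$, the negative part of $As$ lies in the closed ideal generated by $s$. A positive functional vanishing at $s$ annihilates that ideal. So $A$ is cross-positive, and hence continuous.

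(b) Let $X$ be the self-adjoint part of the noncommutative $L^p$ space of a semifinite von Neumann algebra, $1\le p<\infty$. Let $A$ be linear, and suppose that $(1-e)(As)(1-e)\ge0$ whenever $s\ge0$ has support projection $e$. A positive functional vanishing at $s$ is supported under $1-e$. So again $A$ is continuous.

(c) Theorem 2.2 does not extend to arbitrary convex relations which meet the tangent cones. Let $S$ be the positive cone of $\ell^1$, let $\lambda$ be a discontinuous linear functional, and put
$$H(x):=\Big\{v\in S\ \Big|\ \sum v_k\ge|\lambda(x)|\Big\}.$$
Then $H$ is a convex process with full domain, and $H(x)+S=H(x)$. For $c$ in $C:=-S$, a large positive multiple of $-c$ lies in $H(c)\cap T_C(c)$. However, $\operatorname{dist}(0,H(x))=|\lambda(x)|$, so $H$ is not LSC at $0$. □

## 3. A nonconvex variant

Lemma 2.3 also applies without convexity. Say that $F$ is *Hölder on planes at* $a$ if, for each subspace $P$ of dimension at most two, there is $\gamma>0$ such that $\|F(a+h)-F(a)\|=O(\|h\|^\gamma)$ as $h\to0$ in $P$. No uniformity in $P$ is required, so every linear map qualifies.

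THEOREM 3.1. *Let $S$ be a closed, generating, pointed cone in a Banach space $X$, and let $\Omega\subset X$ be open. Let $F\colon\Omega\to X$ be quasimonotone and Hölder on planes at every point. Then the graph of $F$ is closed in $\Omega\times X$.*

PROOF. Suppose that $a\in\Omega$, $h_n\to0$ and $F(a+h_n)-F(a)\to y\ne0$. Condition (2.2) is unchanged when $S$ is replaced by $-S$, so we may assume that $y\notin-S$. Choose $\varphi_0\in S^+$ with $\varphi_0(y)=1$. We use Lemma 2.3 with $C:=-S$, $c_0:=0$ and $U:=X$.

Let $\varepsilon_n:=2^{-n^2}$. After passing to a subsequence, we have $\|F(a+h_n)-F(a)-y\|\le4^{-n}$, and $z_n:=h_n/\varepsilon_n$ satisfies $\sum\|z_n\|\le\delta$. Take $x,\tau_n,c_n,\varphi_n$ from the lemma, and put $k_n:=-\varepsilon_n(x+\tau_ny)$. Then $h_n-k_n=\varepsilon_nc_n\in-S$, while $\varphi_n\in S^+$ and $\varphi_n(c_n)=0$. For large $n$, (2.2) gives
$$1-4^{-n}\|\varphi_n\|\le\varphi_n(F(a+h_n)-F(a))\le\|\varphi_n\|\,\|F(a+k_n)-F(a)\|.$$
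The vectors $k_n$ lie in the span of $x$ and $y$, and are $O(\varepsilon_n)$. By (2.4), the left side tends to $1$ and the right side is $O(2^n\varepsilon_n^\gamma)$ for some $\gamma>0$. This is a contradiction. □

For polynomials we obtain continuity. By a *polynomial* we mean a finite sum $\sum_k A_k(x,\dots,x)$, where $A_k\colon X^k\to X$ is symmetric and $k$-linear, with no continuity assumed.

PROPOSITION 3.2. *With $X$ and $S$ as in Theorem* 3.1, *every quasimonotone polynomial on $X$ is continuous.*

PROOF. Differentiate (2.2) along rays. This shows that, for each $x$, the linear map $h\mapsto\sum_k kA_k(x,\dots,x,h)$ is cross-positive. By Corollary 2.8 it is continuous. Replacing $x$ by $tx$ for sufficiently many $t$, we see that each term is continuous in $h$. By polarization each $A_k$ is separately continuous, and by uniform boundedness it is continuous. □

EXAMPLE 3.3. In Theorem 3.1 the map $F$ need not be continuous. Let $X$ be the product of the space of null sequences with $\mathbf R$, and let $S:=\{(x,t)\mid\|x\|\le t\}$. Put
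$$F(x,t):=(-G(x),0),\qquad G(x)_k:=k\max\big(x_k-\tfrac12\|x\|,\,0\big).$$
On a finite-dimensional subspace only finitely many coordinates of $G$ are nonzero, so $F$ is Lipschitz there.

If $|z_k|=\|z\|$, then $z_k(G(x+z)_k-G(x)_k)\ge0$. A functional $(x,t)\mapsto\mu t-\sum j_kx_k$ in $S^+$ which vanishes at a nonzero point $(z,t)$ of $S$ has $j_k\ne0$ only where $|z_k|=\|z\|$ and $j_kz_k>0$. Hence $F$ is quasimonotone. But $\|G(e_k/k)\|=\frac12$ for the unit vectors $e_k$, while $G(0)=0$. □

## 4. Fréchet spaces

The main theorem of [**6**] holds in every complete metrizable space. For Corollary 2.8 the norm is indispensable. Here a Fréchet space is locally convex, and cross-positivity is still defined by (2.2).

THEOREM 4.1. *For a Fréchet space $X$ the following are equivalent.*

(1) *$X$ is normable.*

(2) *For every closed, generating, pointed cone in $X$, all cross-positive linear maps $X\to X$ are continuous.*

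*In fact, if $X$ is not normable, it contains a closed, generating, pointed cone $S$ such that $\Phi(s)>0$ for all nonzero $s\in S$ and nonzero $\Phi\in S^+$.*

PROOF. Corollary 2.8 shows that (1) implies (2). For a cone as in the last assertion, every linear map is cross-positive. An infinite-dimensional metrizable space admits discontinuous linear maps, so it remains to construct such a cone.

Write $X=E\times\mathbf R$, where $E$ is a nonnormable Fréchet space. No neighborhood of zero in $E$ is bounded, so none is weakly bounded. We can therefore choose, inductively, seminorms $p_1\le p_2\le\cdots$ which define the topology, and linear functionals $\ell_n$, such that $|\ell_n|\le p_{n+1}$ and $\ell_n$ is unbounded on $\{p_n\le1\}$. Put
$$g_n:=(\ell_n^2+p_n^2)^{1/2}-\ell_n,\qquad g:=\sum_{n\ge1}g_n,\qquad S:=\{(x,t)\mid g(x)\le t\}.$$
Each $g_n$ is sublinear, with $0\le g_n\le3p_{n+1}$. So $S$ is a closed cone. It is pointed because $g_n(x)+g_n(-x)\ge2p_n(x)$.

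We claim that, given a finite set $Z\subset E$, an integer $N\ge1$ and $0<\varepsilon\le1$, there is $w$ in $E$ with
$$p_N(w)\le\varepsilon\quad\text{and}\quad\sum_{n\ge N}g_n(x+w)\le\varepsilon\ \text{ for all }x\in Z. \tag{4.1}$$
We take $w:=\sum_{n\ge N}w_n$, where $p_n(w_n)\le2^{-n}\varepsilon$. Any such series converges and has $p_N(w)\le\varepsilon$. With $v_n:=x+\sum_{N\le i<n}w_i$, it satisfies
$$p_n(x+w)\le p_n(v_n)+1,\qquad\ell_n(x+w)\ge\ell_n(v_n)+\ell_n(w_n)-1.$$
Now $g_n\le p_n^2/(2\ell_n)$ wherever $\ell_n>0$. So we may choose the $w_n$ in turn, with $\ell_n(w_n)$ so large that these bounds force $g_n(x+w)\le2^{-n}\varepsilon$ for all $x\in Z$. This proves the claim.

By (4.1), $\operatorname{dom}(g)$ is dense in $E$. Taking $Z=\{0,x\}$, we also have $x=(x+w)-w\in\operatorname{dom}(g)-\operatorname{dom}(g)$. Hence $S$ is generating.

Let $\Phi(x,t)=\mu t-\varphi(x)$ be a nonzero member of $S^+$. Then $\mu\ge0$. If $\mu=0$, then $\varphi\le0$ on a dense set and so $\Phi=0$. We may thus take $\mu=1$, so that $\varphi\le g$. Suppose that $\Phi$ vanishes at a nonzero point $(x,t)$ of $S$. Then $t=g(x)=\varphi(x)$ and $x\ne0$.

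Choose $N$ and $\beta$ with $p_N(x)>0$ and $|\varphi|\le\beta p_N$. For $w$ as in (4.1) with $Z=\{x\}$,
$$g(x)-\beta\varepsilon\le\varphi(x+w)\le g(x+w)\le\sum_{n<N}g_n(x)+3N\varepsilon .$$
Letting $\varepsilon\to0$ gives $g_N(x)=0$. This contradicts $p_N(x)>0$. □

REMARK. (a) Closed convex sets without support points in Fréchet spaces go back to Klee [**13**], and nowhere subdifferentiable convex functions to [**8**]; see also [**7**]. The construction above is in their spirit. Its purpose is to obtain a cone which is both generating and pointed, in every nonnormable Fréchet space.

(b) The closest predecessor of Corollary 2.8 is the half-norm method of Arendt, Chernoff and Kato [**1**], which applies to cones with an interior point. Such a point makes a cross-positive operator dissipative for a half-norm, after subtraction of a multiple of the identity, and closability follows. For operators assumed continuous, the link between cross-positivity and positivity of $e^{tA}$ is classical [**18**, **15**, **11**].

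The automatic continuity theorems known to us for general closed generating cones, including [**6**, **2**, **9**], assume isotonicity, boundedness on order intervals, or a form of order continuity. Cross-positivity supplies none of these in advance. Lemma 2.3 takes the place of the missing interior point. It should be compared with Phelps's example [**16**] of two proper lower semicontinuous convex functions on Hilbert space with no common point of subdifferentiability. □
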